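# Optimal Estimators for Multiway Containment from Minwise Hashing and HyperLogLog

Claude

*Autonomous unpublished manuscript*

## Abstract

Minwise hashing and HyperLogLog summarize a set by $k$ minima. For queries on many sets, the errors of the known general estimators grow with the size of the union, and this has been regarded as a limitation of the sketches. We show that better estimators remove it. From ordinary minwise or HyperLogLog signatures, the intersection of *any number* of sets of size at most $f$ can be estimated with mean square error $O(f^2/k)$ in linear expected time. For minwise hashing, the same holds for every cell of the Venn diagram and for containment in a union, and we determine the minimax error for intersections in all parameters, up to a constant factor. We then determine, up to a constant factor, the storage needed to estimate the containment of a set in *every* Boolean set expression. Error $\epsilon f$ takes $\Theta(\epsilon^{-2}\log 2s)$ bits per set, where $s$ is the monotone block sensitivity of the expression, and the bounds for relative error are also tight. Compressed HyperLogLog-type registers attain these bounds, so they can answer with constant storage every such query that any sketch can.

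## 1 Introduction

Counting the elements that satisfy a combination of set memberships is a basic task in query optimization, text analysis and network measurement. Usually each set is sketched once, by minwise hashing [2] or HyperLogLog [9], and the queries arrive later.

Consider sets $S_0,S_1,\dots,S_m\subseteq\Omega=\{0,\dots,D-1\}$ of known sizes $f_i\le f$, with $S_0\ne\emptyset$, and let $u$ be the size of their union. For $W\subseteq\Omega$ write $v(W)=\{i\in[m]:W\cap S_i\ne\emptyset\}$. A *set expression* is a nonconstant Boolean function $g$ on the subsets of $[m]$. We want to estimate
$$a=|\{x\in S_0: g(v(\{x\}))=1\}|,\qquad\text{or equivalently}\qquad y=f_0-a .$$
The ratio $a/f_0$ is the *containment* of $S_0$ in the expression. When $g$ is AND, $a=|S_0\cap\dots\cap S_m|$.

Minwise hashing stores $z_{i,j}=\min_{x\in S_i}h_j(x)$ for $j=1,\dots,k$. We take the $h_j(x)$ to be independent standard exponentials, which is the large-$D$ limit of random permutations. Our upper bounds also hold for permutations with any $D$, because an estimator can replace ranks by the order statistics of $D$ exponentials.

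The standard estimator uses the element with the smallest hash in the union, whose memberships can be read from the ties among the $z_{i,j}$ (see, e.g., [14]). If this element is of the kind counted by $a$ for $k_g$ values of $j$, then
$$\hat a_{\rm std}=\frac{k_g}{k}\cdot\frac{k-1}{\sum_j\min_i z_{i,j}},\qquad E\hat a_{\rm std}=a,\qquad {\rm Var}(\hat a_{\rm std})=O\Big(\frac{au}{k}\Big).\tag{1}$$
This follows because $k_g\sim{\rm Bin}(k,a/u)$ is independent of the gamma-distributed sum. The union size $u$ can be as large as $(m+1)f$.

Throughout, MSE means mean square error. All implied constants are absolute; in particular, they do not depend on $m$ or $g$.

### 1.1 The Three Cells for Many Sets

For two sets, Li and König [16] observed that the three outcomes $=$, $<$, $>$ of comparing two minima say much more than collisions alone. Their estimator based on the order of the minima has variance of order $fy/k$, which is small at high containment. Likelihood methods for two sets were developed further in [5, 8].

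For many sets the three cells have the following meaning. Let $x$ attain $z_{0,j}$.

- If $z_{i,j}=z_{0,j}$, then $x\in S_i$.
- If $z_{i,j}>z_{0,j}$, then $x\notin S_i$.
- If $z_{i,j}<z_{0,j}$, then the membership of $x$ in $S_i$ is erased.

This resembles lossy population recovery [7, 19], where independent erasures at a known rate can be undone in any dimension. Here, however, the erasures are correlated through the unknown overlaps of the sets. We undo them by using one hash function to simulate further erasures in another.

### 1.2 The Dependence on the Number of Sets

Pagh, Stöckel and Woodruff [18] concluded that methods based on $k$-permutation hashing deteriorate as $m$ grows. For HyperLogLog, intersections are usually estimated by inclusion–exclusion, whose error scales poorly [6]. Zhou et al. [20] avoid inclusion–exclusion by modeling the elements outside the intersection as independent from set to set. Bottom-$k$ sketches do avoid the dependence on the union [4, 6]. They are a different sketch, which keeps all hash values below a threshold and so has no erasures there.

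Theorem 1 extends the bound $O(fy/k)$ of Li and König to any number of arbitrary sets. Theorem 2 shows that the minimax MSE for intersections is of order
$$\min\Big\{a^2,\ y^2,\ \frac{maf}{k},\ \frac{yf}{k\ln(2+y/a)}\Big\}.$$
Thus the deterioration is real at low containment, but it stops once $m$ exceeds about $(y/a)/\ln(2+y/a)$.

### 1.3 Storing Few Bits

$b$-Bit minwise hashing [15] raised the question of how many bits a sketch needs. For estimating an intersection of size $\alpha f$ with relative error $\epsilon$, the paper [18] proves a lower bound of $\Omega(\epsilon^{-2}\alpha^{-1})$ bits. Its upper bound is larger by logarithmic factors, one of which is $\log m$. Subsampling followed by Bloom filters avoids $\log m$ in expected length, but pays $\log(1/\epsilon\alpha)$.

Theorem 4 shows that the answer is $\Theta(\epsilon^{-2}\alpha^{-1}\log(2/\alpha))$ for every $m$, and gives the corresponding answer for every set expression. It rests on Theorem 3, which determines the error attainable from HyperLogLog-type registers for every expression, up to a logarithmic factor.

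## 2 Estimators for Minwise Hashing

All our estimators have the same form. Let $\mathbf z_j=(z_{0,j},\dots,z_{m,j})$, and let $\wedge$ denote the coordinatewise minimum. A *test* is a family of $\{0,1\}$-valued functions $\phi_t(\mathbf z)$ that vanish unless $z_0\le t$. Put
$$\psi_t(\mathbf z,\mathbf z')=\phi_t(\mathbf z)+\phi_t(\mathbf z')-\phi_t(\mathbf z\wedge\mathbf z').$$
Assume $k\ge16$ from now on. Given $T>0$, let $t_\ell=2^{-\ell}T$, $d_\ell=\lceil2^{\ell/2}\rceil$ and $L=\lceil\log_2k\rceil$. With indices modulo $k$, define
$$A_\ell=\frac1k\sum_{j=1}^k\frac{\phi_{t_\ell}(\mathbf z_j)}{t_\ell},\qquad B_\ell=\frac1{kd_\ell}\sum_{j=1}^k\sum_{r=1}^{d_\ell}\frac{\psi_{t_\ell}(\mathbf z_j,\mathbf z_{j+r})}{2t_\ell},$$
$$\hat\theta=A_0+\sum_{\ell=1}^LB_\ell.\tag{2}$$
For $\ell\le L$ we have $2d_\ell<k$, so the pairs in $B_\ell$ are the edges of a $2d_\ell$-regular graph.

The term $A_0$ has small variance but is biased by erasures. The term $A_L$ has little bias but large variance. The estimator (2) has the mean of $A_L$ and obeys the variance bound of $A_0$. The telescoping is borrowed from multilevel Monte Carlo [11], and the gain from averaging over pairs is familiar from the estimation of convolution densities [10].

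If $T\le1/f$, the expected number of pairs at level $\ell$ with $z_0\le t_\ell$ at one end is at most $2kd_\ell t_\ell f=O(k2^{-\ell/2})$. Hence (2) needs $O(k)$ evaluations of the test in expectation, which for intersections is $O(km)$ time.

**Lemma 1.** *Let $n\le F$ and $T\le1/F$. Suppose that*

- *(C1) $E\phi_{t_\ell}(\mathbf z_1\wedge\mathbf z_2)=E\phi_{2t_\ell}(\mathbf z_1)$ for $\ell\ge1$, and $EA_\ell\to\theta$ as $\ell\to\infty$;*
- *(C2) $|E\psi_{t_\ell}(\mathbf z_1,\mathbf z_2)|=O(nFt_\ell^2)$ for $\ell\ge1$;*
- *(C3) ${\rm Var}(B_\ell)=O(2^{-\ell/2}nF/k)$ for $1\le\ell\le L$;*
- *(C4) ${\rm Var}(A_0)=O(\theta/(kT)+nF/k)$.*

*Then $E(\hat\theta-\theta)^2=O(\theta/(kT)+nF/k)$.*

**Proof:** By (C1), $EA_\ell-EA_{\ell-1}=E\psi_{t_\ell}/(2t_\ell)$. Summing with (C2) gives
$$|EA_\ell-\theta|=O(nFt_\ell).\tag{3}$$
Also $E\hat\theta=EA_L$, so the bias is $O(n/k)$. The standard deviation of a sum is at most the sum of the standard deviations. By (C3), those of the $B_\ell$ sum to $O(\sqrt{nF/k})$. □

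### 2.1 The Three-Cell Estimator

Suppose $g$ is a conjunction of any number of clauses, each a disjunction of at most $c$ literals "$x\in S_i$" or "$x\notin S_i$". Say that $\mathbf z$ *refutes* a clause if $z_i>z_0$ for each of its positive literals and $z_i=z_0$ for each of its negative literals. Define
$$\phi_t(\mathbf z)=1\{z_0\le t\text{ and }\mathbf z\text{ refutes some clause}\}.\tag{4}$$

**Lemma 2.** *The test (4) satisfies (C1)–(C4) with $\theta=n=y$, $F=(c+1)f$ and $T=1/F$.*

**Proof:** Let $\mathbf z,\mathbf z'$ be independent columns. Then $\mathbf z\wedge\mathbf z'$ is distributed as $\mathbf z/2$, and $\phi_t(\mathbf z/2)=\phi_{2t}(\mathbf z)$. As $t\to0$, two elements have hashes at most $t$ with probability $o(t)$. If $x$ is the only such element, then $\phi_t=1$ exactly when $x$ is one of the $y$ elements of $S_0$ that violate $g$. This proves (C1).

In general, $\phi_t=1$ requires one of these $y$ elements to have hash at most $t$. So $E\phi_t\le yt$, which gives (C4).

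Let $\chi(\mathbf z,\mathbf z')$ indicate the following event: $\phi_t(\mathbf z)=1$, and $z'_i\le t$ either for $i=0$ or for some $i$ in the first clause refuted by $\mathbf z$. We claim that almost surely
$$0\le\psi_t(\mathbf z,\mathbf z')\le\chi(\mathbf z,\mathbf z')+\chi(\mathbf z',\mathbf z).\tag{5}$$
The two columns share no finite entry. So if $z_0<z'_0$, every clause refuted by $\mathbf z\wedge\mathbf z'$ is refuted by $\mathbf z$. By symmetry, this gives the left inequality. For the right inequality there are three cases.

- If $\phi_t(\mathbf z)=\phi_t(\mathbf z')=0$, then $\psi_t\le0$.
- If both equal 1, then both $\chi$ terms equal 1.
- If, say, only $\phi_t(\mathbf z)$ equals 1, then $\psi_t\le1$. If moreover $\chi(\mathbf z,\mathbf z')=0$, then $\mathbf z\wedge\mathbf z'$ still refutes the first clause refuted by $\mathbf z$, so $\psi_t=0$.

The event defining $\chi$ involves at most $F$ hash values of the second column. Hence
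$$E[\chi(\mathbf z,\mathbf z')\mid\mathbf z]\le Ft\,\phi_t(\mathbf z),\qquad E[\chi(\mathbf z',\mathbf z)\mid\mathbf z]\le yt,\qquad E\chi\le yFt^2 .$$
By (5), $0\le E\psi_t\le2yFt^2$, which is (C2), and $E\psi_t^2\le4yFt^2$. For $\bar\psi=E[\psi_t\mid\mathbf z]$ we get
$$E\bar\psi^2\le2(Ft)^2yt+2yt\cdot yFt^2\le4yF^2t^3 .$$
In $B_\ell$, disjoint pairs are independent. There are at most $4kd_\ell^2$ ordered pairs of adjacent edges, each with covariance at most $E\bar\psi^2$. So, with $t=t_\ell$,
$${\rm Var}(B_\ell)\le\frac1{4t^2}\Big(\frac{E\psi_t^2}{kd_\ell}+\frac{4E\bar\psi^2}{k}\Big)\le\frac{yF}{k}\Big(\frac1{d_\ell}+4Ft\Big),$$
which is (C3). □

Taking $\hat a=f_0-\hat\theta$ in Lemmas 1 and 2 proves the first main result.

**Theorem 1.** *If $g$ is a conjunction of clauses of at most $c$ literals, then for every $m$ and all sets of size at most $f$,*
$$E(\hat a-a)^2=O\Big(\frac{c\,f\,(f_0-a)}{k}\Big).$$

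The case $c=1$ covers intersections and all other cells of the Venn diagram inside $S_0$. Applied to $S_0\setminus(S_1\cup\dots\cup S_m)$, it estimates $|S_0\cap(S_1\cup\dots\cup S_m)|$ with MSE $O(ff_0/k)$, however large the union is.

### 2.2 Comparing with All Other Estimators

Fix $m\ge1$ and positive integers $\bar a,\bar y,f$ with $\bar a+\bar y\le f$. Let $g$ be AND, and consider all instances with $a\le\bar a$, $y\le\bar y$ and sizes at most $f$. Let $\mathcal R$ be the least worst-case MSE of any estimator that sees the $z_{i,j}$ and the set sizes. Put
$$V=\min\Big\{\bar a^2,\ \bar y^2,\ \frac{m\bar af}{k},\ \frac{\bar yf}{k\ln(2+\bar y/\bar a)}\Big\}.$$

**Theorem 2.** *$\mathcal R=O(V)$. There is an absolute constant $C$ such that $\mathcal R=\Omega(V)$ whenever $V\ge Cm^2$.*

**Proof:** See Appendix A. □

The condition $V\ge Cm^2$ serves only to make cell sizes integers. It always holds after $\bar a,\bar y,f$ are multiplied by a large common factor. For $m=1$, the smaller of the last two terms is of order $f\min(\bar a,\bar y)/k$, the order of the variance of the maximum likelihood estimator in [16].

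The order of the minima is indispensable. Appendix A also shows that, for fixed $k$ and $m\to\infty$, an estimator that sees only the sizes and which minima *coincide* has MSE $\Omega(f^2)$.

## 3 HyperLogLog and Sketches with Few Bits

We now allow the estimator to see only the *threshold bits* $1\{z_{i,j}\le t\}$, with $t$ in a geometric sequence of ratio 2. We treat two models.

- The *independent model* is the one used so far.
- In the *partitioned model*, each element picks one register $j$ uniformly and receives $h_j(x)$ uniform on $(0,1/k)$. Its other hashes are infinite.

The second model is one permutation hashing [17]. A HyperLogLog sketch determines its threshold bits at $t=2^{-r}/k$ for $r\ge0$.

### 3.1 Review of Monotone Block Sensitivity

A *block* at $v\subseteq[m]$ is a set $I\subseteq[m]\setminus v$ with $g(v\cup I)\ne g(v)$. The *monotone block sensitivity* $s$ of $g$ is the largest number of disjoint blocks at any $v$.

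Its fractional version $w$ is the least number with the following property. For every $v$ there are weights $\lambda_v(i)\ge0$, of total at most $w$, that give every block at $v$ weight at least 1.

We use two facts from Knop, Lovett, McGuire and Yuan [13, Claim 2.15 and Lemma 3.2]. First, by linear programming duality, some $v$ has a distribution on its blocks that contains each $i$ with probability at most $1/w$. Second,
$$1\le s\le w=O(s^2).\tag{6}$$

| Expression | $s$ and $w$ |
|---|---|
| $S_1\cap\dots\cap S_m$ | $1$ |
| intersection with $d\ge1$ of the sets complemented | $d$ |
| membership in all but at most $d<m$ of the sets | $d+1$ |
| intersection of unions of at most $c$ sets each | at most $c$ |
| $S_1\cup\dots\cup S_m$ | $m$ |

Call $g$ *decreasing* if $g(v)\ge g(v')$ whenever $v\subseteq v'$.

### 3.2 An Estimator for Every Expression

Define
$$\phi_t(\mathbf z)=1\{z_0\le t\}\cdot g(\{i\in[m]:z_i\le t\}).\tag{7}$$

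**Lemma 3.** *Let $F=wf$ and $T\le1/F$. In the partitioned model, also let $T\le1/(2k)$. In both models the test (7) satisfies (C1)–(C4) with $\theta=a$ and $n=f_0$. If $g$ is decreasing, one may take $n=a$.*

**Proof:** See Appendix B. □

**Theorem 3.** *(a) In the independent model, and for HyperLogLog with $f\ge k$, the threshold bits yield an estimator of $a$ with MSE $O(wff_0/k)$. If $g$ is monotone increasing, MSE $O(wf(f_0-a)/k)$ is attainable.*

*(b) In the independent model, fix $g$ and $k\ge w$. For all large $f$, every estimator that sees only the threshold bits and the set sizes has MSE $\Omega\big(wf^2/(k\log2w)\big)$ on some instance.*

**Proof:** For (a), apply Lemmas 1 and 3 with an available threshold $T\in[1/(4wf),1/(2wf)]$. For increasing $g$, apply them to the decreasing expression $1-g$ and subtract from $f_0$. For (b), see Appendix C. □

So HyperLogLog estimates the intersection of any number of sets with error $O(f/\sqrt k)$, the same order as its error for the size of a single set. For containment in a union, error a small constant times $f$ needs $\Omega(m/\log m)$ independent threshold registers. By Theorem 1, $O(1)$ exact minima suffice.

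### 3.3 The Optimal Number of Bits

A *sketch* is any map from sets to binary strings that depends on shared randomness and is prefix-free for each value of that randomness. The same map is applied to every set, since a set may play any role in a query. Its *size* is the largest expected length over sets of size at most $f$.

For $0<\alpha\le1$, let ${\rm Bits}(g,\epsilon,\alpha)$ be the least size of a sketch from which, on every instance, one can compute $\hat a$ with
$$\Pr\big(|\hat a-a|\le\epsilon\max(a,\alpha f)\big)\ge2/3.$$
This is relative error $\epsilon$ for answers above $\alpha f$. For $\alpha=1$ it is additive error $\epsilon f$.

**Theorem 4.** *There is an absolute constant $\epsilon_0>0$ such that, for every $g$, $\epsilon\le\epsilon_0$, $f\ge\epsilon^{-2}\alpha^{-1}$ and $D\ge2sf/\alpha$,*
$${\rm Bits}(g,\epsilon,\alpha)=\Theta\Big(\frac{\log(2s/\beta)}{\epsilon^2\alpha}\Big),\qquad\beta=\begin{cases}1&\text{if $g$ is decreasing,}\\ \alpha&\text{otherwise.}\end{cases}$$
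*If $\log s\le\epsilon^{-2}\alpha^{-1}$, as for intersections, the same holds with worst-case length in place of expected length.*

**Proof:** Use the independent model and the test (7), with $T=\beta/(wf)$ and $k=\lceil C_1w/(\epsilon^2\alpha\beta)\rceil$ for a large constant $C_1$. Let $M=\max(a,\alpha f)$.

In both cases of Lemma 3 we have $n\le M/\beta$. So Lemma 1 and $f\le M/\alpha$ give MSE
$$O\Big(\frac{wfM}{k\beta}\Big)=O\Big(\frac{\epsilon^2M^2}{C_1}\Big).$$
By Markov's inequality, the estimate succeeds with probability at least $0.9$.

For a set $S$, let $e_j$ be the number of thresholds among $t_0,\dots,t_L$ that are at least $\min_{x\in S}h_j(x)$. The vector $(e_j)$ determines all the bits used. Put $\Lambda=\sum_je_j$ and $N=kTf=\Theta(\epsilon^{-2}\alpha^{-1})$. Since $\Pr(e_j\ge r)\le2^{1-r}Tf$ for $r\ge1$, we have $E\Lambda\le2N$.

Write $\Lambda$ in unary, followed by the index of $(e_j)$ among the at most $\binom{k+\Lambda}{\Lambda}$ vectors with that sum. This takes $O(1+\Lambda+\Lambda\log(1+k/\Lambda))$ bits. The bound is concave and increasing in $\Lambda$, so the expected length is $O(N\log(2w/\beta))$. By (6), this is the claimed upper bound.

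Appendix D proves the worst-case statement and the lower bound. □

The vectors $(e_j)$ can be maintained in a stream with duplicates and merged by coordinatewise maxima.

## 4 Conclusion

Comparing the order of minima was introduced to improve containment estimates for two sets. For many sets, it makes the difference between an error that grows with their number and one that does not. The estimator (2) uses signatures that systems already store.

Up to constant factors, we have determined the minimax error of minwise hashing for intersections and the optimal storage for containment in every set expression. We assumed fully random hash functions and did not optimize constants. Two questions remain open: the logarithmic gap in Theorem 3, and the number of exact minima needed for a general expression.

## Appendix A: Proof of Theorem 2

**Upper bound.** The estimators $0$, $f_0$ and (1) attain the first three terms of $V$. For the fourth, Theorem 1 suffices when $\bar y<4\bar a$. When $\bar y>k\bar a$, the estimator $0$ suffices, since then $\bar a^2\le\bar af/k\le\bar yf/(k\ln(2+\bar y/\bar a))$.

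Otherwise let $r=\lfloor\log_2(\bar y/\bar a)\rfloor$, so that $2\le r\le L$. Take $F=2f$ and $T=1/F$. Use the test $\phi'_t=1\{z_0\le t\}-\phi_t$, with $\phi_t$ from (4).

The indicator $1\{z_0\le t\}$ is the test (4) for a single empty clause. The proof of Lemma 2 applies to it with $f_0\le2\bar y$ in place of $y$. By subtraction, $\phi'$ satisfies (C1)–(C3) with $\theta=a$ and $n=2\bar y$.

Form $A_\ell$ and $B_\ell$ from $\phi'$, and average over $r$ starting levels:
$$\hat a=\frac1r\sum_{i=0}^{r-1}\Big(A_i+\sum_{\ell=i+1}^LB_\ell\Big)=\frac1r\sum_{i=0}^{r-1}A_i+\sum_{\ell=1}^L\frac{\min(\ell,r)}rB_\ell .$$
Its mean is $EA_L$, so its squared bias is $O(\bar y^2/k^2)=O(\bar yf/(kr))$. By (C3), the last sum has standard deviation $O(\sqrt{\bar yf/k}\,/r)$.

For $i<r$, (3) gives $EA_i\le\bar a+O(2^{-i}\bar y)=O(2^{-i}\bar y)$. Therefore $E\phi'_{t_i}/t_i^2=O(\bar yf)$. A sum of distinct powers of two is at most twice its largest term, so
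$$E\Big(\sum_{i<r}\phi'_{t_i}/t_i\Big)^2\le4\sum_{i<r}E\phi'_{t_i}/t_i^2=O(r\bar yf).$$
The columns are independent, so ${\rm Var}(r^{-1}\sum_{i<r}A_i)=O(\bar yf/(kr))$, as required.

**Lower bound.** Let $N_0=\lfloor\bar a/2\rfloor$, $N_1=\lfloor\bar y/(2m)\rfloor$ and $N_2=\lfloor f/2\rfloor$. For large $C$ we have $N_0\ge\bar a/3$, $mN_1\ge\bar y/3$ and $N_2\ge f/3$. For an integer $0\le\delta\le\min(N_1/2,N_0/m)$, build an instance from

- $N_0+m\delta$ elements lying in all the sets;
- for each $i\in[m]$, $N_1-\delta$ elements lying in all the sets except $S_i$;
- for each $i\in[m]$, $N_2-\delta$ elements lying only in $S_i$.

The instance belongs to the class, and no set size depends on $\delta$.

A column $\mathbf z$ is equivalent to the path $t\mapsto\{i:z_i\le t\}$ of sets hit by time $t$. This path is a continuous-time Markov chain. Consider a transition with rates $q_\delta$ and $q_0$ in the two instances. Its contribution to ${\rm KL}(P_\delta\|P_0)$, per unit of expected time spent in its starting state, is
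$$q_\delta\ln(q_\delta/q_0)-q_\delta+q_0\le(q_\delta-q_0)^2/q_0.$$

Once $S_0$ is hit, at most one set remains, and it is hit at a rate independent of $\delta$. So suppose that $S_0$ is not yet hit and that $e$ other sets are. The possible transitions are:

- one remaining $S_i$ alone is hit, at rate $N_2-\delta$ for each of $m-e$ choices;
- everything except one remaining $S_i$ is hit, at rate $N_1-\delta$ for each of $m-e$ choices;
- everything is hit, at rate $N_0+eN_1+(m-e)\delta$.

The case $e=m$ contributes nothing. For $e<m$, the expected time spent at count $e$ is at most $1/((m-e)(N_2-\delta))\le6/((m-e)f)$. Using $N_2\ge N_1$, we obtain
$${\rm KL}\le\frac{6\delta^2}{f}\sum_{e=0}^{m-1}\Big(\frac2{N_1}+\frac m{N_0+eN_1}\Big)\le\frac{6(m\delta)^2}{f}\Big(\frac1{mN_0}+\frac{2+\ln(1+mN_1/N_0)}{mN_1}\Big).$$
Hence $k$ columns have divergence $O((m\delta)^2/V)$.

Take $\delta=\lfloor\kappa\sqrt V/m\rfloor$ with $\kappa$ a small constant. This is admissible because $\sqrt V\le\min(\bar a,\bar y)$. For large $C$, the two values of $a$ differ by $m\delta\ge\kappa\sqrt V/2$. By Pinsker's inequality, the two data distributions are within total variation $1/2$. Le Cam's two-point bound now gives $\mathcal R=\Omega(V)$. □

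**Collisions alone.** Fix $k$, take $\bar a=\bar y=f/2$, and let $m$ and $f/m$ tend to infinity. The instances $\delta=0$ and $\delta=\lfloor N_1/2\rfloor$ have intersections that differ by $\Omega(f)$.

The pattern of coincidences in a column is determined by $J=\{i:z_i\ne z_0\}$, which is uniform given its size. The law of $z_0$ does not depend on $\delta$. Given $z_0$, the size $|J|$ is a mixture of ${\rm Bin}(m,p_\delta)$ and $1+{\rm Bin}(m-1,p_\delta)$, where $p_\delta=1-\exp(-(N_2-\delta)z_0)$.

With probability arbitrarily close to 1, $fz_0$ lies in a fixed compact subset of $(0,\infty)$. There $p_\delta$ stays away from 0 and 1, and $|p_\delta-p_0|$ is of order at most $1/m$. So the total variation distance between any two of these laws tends to 0. Le Cam's bound gives MSE $\Omega(f^2)$.

## Appendix B: Proof of Lemma 3

Fix $t\le T$ and let $X_j=\{x:h_j(x)\le t\}$. Define $\phi(W)=1\{W\cap S_0\ne\emptyset\}\,g(v(W))$. Then $\phi_t(\mathbf z_j)=\phi(X_j)$ and $\phi_t(\mathbf z_j\wedge\mathbf z_{j'})=\phi(X_j\cup X_{j'})$.

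In both models, $X_1\cup X_2$ has the law of $X_1$ at threshold $2t$. Also $E\phi(X_1)/t\to\sum_x\phi(\{x\})=a$ as $t\to0$. This proves (C1).

We repeatedly use the following fact. Given at most two other registers, each element lies in $X_j$ with conditional probability at most $2t$.

**Weights.** Let $Y=S_0$. If $g$ is decreasing, let $Y$ instead be the set counted by $a$. In either case $|Y|=n$, and $\phi(W)=0$ whenever $W$ misses $Y$. Define
$$\nu_W(x)=\begin{cases}1\{x\in Y\}&\text{if }W\cap Y=\emptyset,\\ \sum_i\lambda_{v(W)}(i)\,1\{x\in S_i\}&\text{otherwise,}\end{cases}$$
and extend $\nu_W$ additively to sets. Then $\nu_W(\Omega)\le F$, and
$$\phi(W\cup U)\ne\phi(W)\quad\Longrightarrow\quad\nu_W(U)\ge1.\tag{8}$$
Since $X_1$ meets $Y$ with probability at most $nt$, we have $E\nu_{X_1}(\Omega)\le n+ntF\le2n$.

Put $\mu_{W,U}=\nu_W+\nu_{W\cup U}$, which has total at most $2F$, and
$$\partial(W;U,U')=\phi(W\cup U\cup U')-\phi(W\cup U)-\phi(W\cup U')+\phi(W).$$
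Note that $|\partial|\le2$. Suppose $\partial\ne0$. Then adding $U'$ changes $\phi$ at $W$ or at $W\cup U$, so $\mu_{W,U}(U')\ge1$ by (8). Symmetrically, $\mu_{W,U'}(U)\ge1$. Also, adding one of $U$, $U'$, $U\cup U'$ changes $\phi$ at $W$, so $\nu_W(U)+\nu_W(U')\ge1$. Therefore
$$1\{\partial(W;U,U')\ne0\}\le\nu_W(U)\,\mu_{W,U}(U')+\nu_W(U')\,\mu_{W,U'}(U).\tag{9}$$

Since $\psi_t=-\partial(\emptyset;X_1,X_2)$, inequality (9) gives $E|\psi_t|\le2\cdot2\cdot nt\cdot4Ft$. This is (C2).

**A variance inequality.** Let $Z$ be a function of $k$ arbitrary subsets, evaluated at $X_1,\dots,X_k$. Let $Z^{j,x}$ be its value after $x$ is added to $X_j$. In both models,
$${\rm Var}(Z)\le2t\sum_{j,x}E(Z^{j,x}-Z)^2.\tag{10}$$
To see this, use the Efron–Stein inequality in the form ${\rm Var}(Z)\le\sum_\iota E(Z-Z_\iota)^2$, where $Z_\iota$ is any function not depending on the $\iota$-th independent variable [1, Theorem 3.1].

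The variables are the indicators $1\{x\in X_j\}$ in the independent model, and the locations of the elements in the partitioned model. Let $Z_\iota$ be the value of $Z$ with the occurrence in question deleted. The probability of a configuration with $x\in X_j$, divided by its probability after the deletion, is $e^t-1$ in the first model and $t/(1-kt)$ in the second. Both are at most $2t$, which gives (10).

**Proof of (C4).** Take $t=T$. Since $\phi(\emptyset)=0$,
$$(\phi(X_1\cup\{x\})-\phi(X_1))^2\le\phi(\{x\})+1\{\partial(\emptyset;\{x\},X_1)\ne0\}.$$
By (9), the sum over $x$ has expectation at most $a+8nFT$. So (10) gives ${\rm Var}(A_0)\le2(a+8nFT)/(kT)$.

**Proof of (C3).** Take $t=t_\ell$ and $d=d_\ell$. Adding $x$ to $X_j$ changes $B_\ell$ by
$$-\frac1{2tkd}\sum_{j'}\partial(X_j;\{x\},X_{j'}),$$
where $j'$ ranges over the $2d$ neighbors of $j$. Let $G_{x,j'}$ be the event $\partial(X_1;\{x\},X_{j'})\ne0$. Conditioning on $X_1$ in (9) gives
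$$Q_1:=\sum_x\Pr(G_{x,2})\le8Ft\,E\nu_{X_1}(\Omega)\le16nFt.$$
The event $G_{x,3}$ implies $\mu_{X_1,\{x\}}(X_3)\ge1$. Given $X_1$ and $X_2$, this has probability at most $4Ft$. So
$$Q_2:=\sum_x\Pr(G_{x,2}\cap G_{x,3})\le4Ft\,Q_1.$$
By (10), exchangeability of the registers, and $|\partial|\le2$,
$${\rm Var}(B_\ell)\le\frac{2tk}{(2tkd)^2}\cdot4\,(2dQ_1+4d^2Q_2)\le\frac{64nF}{k}\Big(\frac1d+8Ft\Big).$$
This is (C3). □

## Appendix C: Proof of Theorem 3(b)

Take $v$ and the distribution on its blocks from Section 3.1. The distribution and $w$ solve a rational linear program, so we may take them rational. Let $U,U'$ be sets with
$$|U|=f,\qquad|U'|=wf,\qquad|U\cap U'|=f/2+\delta,\qquad0\le\delta\le f/4.$$
Label the elements of $U\cap U'$, and those of $U'\setminus U$, by blocks in exactly the proportions of the distribution. This requires rounding $f$ and $\delta$ down to multiples of a number depending only on $g$, which is negligible for large $f$.

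Put $S_i=U$ for $i\in v\cup\{0\}$. For every other $i$, let $S_i$ consist of the elements of $U'$ whose label contains $i$. All sizes are at most $f$ and do not depend on $\delta$, while $a=f/2\pm\delta$.

Realize $h_j(x)$ as the first arrival of a unit-rate Poisson process. For each interval $(t,2t]$ between consecutive thresholds, let $(K_t,K'_t)$ count the arrivals from $U$ and from $U'$. Given all the counts, the labels of the arrivals from $U'$ are independent, with a law that does not depend on $\delta$.

So the threshold bits of a column can be simulated from the counts. The counts $K_t$ after the first nonzero one are not needed, and the later $K'_t$ have a law independent of $\delta$. Let ${\rm KL}_t$ be the divergence of $(K_t,K'_t)$ between $\delta$ and $0$. By the chain rule, the divergence of a column is at most $\sum_te^{-tf}\,{\rm KL}_t$.

We bound ${\rm KL}_t$ in two ways. First, revealing the counts of all three Venn cells gives ${\rm KL}_t\le6t\delta^2/f$.

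Second, $(K_t,K_t')$ is obtained by adding one independent Poisson variable of mean $tf/2$ to both coordinates of a bivariate Poisson pair. That pair has means $tf/2$ and $t(w-\frac12)f$, and covariance $t\delta$. It is independent when $\delta=0$, and its correlation $\rho$ satisfies $\rho^2\le4\delta^2/(wf^2)\le1/4$.

The density of a bivariate Poisson law relative to the product of its marginals is $\sum_{r\ge0}\rho^r\,p_r\otimes p'_r$, where $p_r,p_r'$ are the orthonormal Charlier polynomials of the marginals [3]. Hence ${\rm KL}_t\le\chi^2=\rho^2/(1-\rho^2)=O(\delta^2/(wf^2))$.

Use the first bound for $t\le1/(wf)$ and the second for larger $t$. The $k$ columns then have divergence $O(k\delta^2\log(2w)/(wf^2))$. Apply Le Cam's bound with $\delta=\kappa f\sqrt{w/(k\log2w)}$ for a small constant $\kappa$. □

## Appendix D: Completing the Proof of Theorem 4

**Worst-case length.** Suppose $\log s\le\epsilon^{-2}\alpha^{-1}$. For large $C_1$ we have $\ln w\le N$ and $2(L+1)\le N$.

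The tail bound on $e_j$ gives $E\exp(e_j/2)\le1+O(Tf)$. Two registers contribute at most $2(L+1)\le N$ to $\Lambda$. So there is a constant $C_2$ with $\Pr(\Lambda>C_2N)\le e^{-2N}$, even conditionally on any two of the hash functions.

A set with $\Lambda>C_2N$ stores only a flag, and the decoder takes all its threshold bits to be 1. Every sketch now has length $O(N\log(2w/\beta))$.

Suppose $S_0$ is not flagged, and let $J\subseteq[m]$ index the flagged sets. An evaluation of $\phi(W)$, with $W=X_j$ or $W=X_j\cup X_{j'}$, changes only if $W$ meets $S_0$ and $\lambda_{v(W)}(J)\ge1$. Given $W$, the latter has probability at most $we^{-2N}\le e^{-N}$.

The expected number of evaluations in which $W$ meets $S_0$ is $O(\sum_\ell kd_\ell t_\ell f)=O(N)$. So the estimate changes with probability $O(Ne^{-N})$, which is below $0.1$ for large $C_1$.

**Lower bound.** We use anti-concentration, in the spirit of the one-way Gap-Hamming bound [12]. Let
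$$n=\lfloor\kappa\epsilon^{-2}\alpha^{-1}\rfloor,\qquad p=\alpha/2,\qquad R=\lfloor f/(2n)\rfloor\ge f/(4n),$$
where $\kappa$ is a small constant. By choosing $\epsilon_0$ small, we can make $np$ exceed any given constant.

Arrange part of $\Omega$ in $n$ rows and $q$ columns of cells, with $R$ elements per cell. Choose $x\in[q]^n$ uniformly. Independently, give each cell $(r,c)$ a Bernoulli($p$) bit $\xi_{r,c}$. Let $U$ be the union of the cells $(r,x_r)$, and put $K(x)=\sum_r\xi_{r,x_r}$.

We use two instances. In each we choose some $v\subseteq[m]$ and put $S_i=U$ for $i\in v\cup\{0\}$. Sets not otherwise specified are empty.

1. Take $q=2s$ and disjoint blocks $I_1,\dots,I_s$ at some $v$. For $i\in I_\ell$, let $S_i$ be the union of the cells in columns $2\ell-1$ and $2\ell$ whose bit differs from $g(v)$. All sizes are at most $2nR\le f$.
2. If $g$ is not decreasing, take $v$ with $g(v)=0$, a block $I$ at $v$, and $q=\lceil2/\alpha\rceil$. For $i\in I$, let $S_i$ be the union of the cells with bit 1. Their expected number is at most $1.5n$, so all sizes are at most $f$ with probability at least $0.99$.

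Both instances fit in $\Omega$, and in both $a=RK(x)$. Every sketch either equals the sketch $\sigma$ of $U$ or is determined by $\xi$ and the shared randomness $\omega$.

With probability at least $0.99$ we have $K(x)\le100np$. Also $\alpha f\le8npR$. So a correct algorithm gives a function of $(\sigma,\omega,\xi)$ that, with probability at least $0.6$, is within $100\epsilon np\le100\sqrt{\kappa np}$ of $K(x)$.

Let $x'$ be a conditionally independent copy of $x$ given $(\sigma,\omega)$, drawn independently of $\xi$. By Jensen's inequality, the output is this close to both $K(x)$ and $K(x')$ with probability at least $0.36$.

Suppose $x$ and $x'$ differ in at least $n/8$ rows. Given $x$ and $x'$, the difference $K(x)-K(x')$ is then a sum of at least $n/8$ independent symmetric $\{-1,0,1\}$ variables, each of variance $2p(1-p)\ge p$. By the Berry–Esseen theorem,
$$\Pr\big(|K(x)-K(x')|\le200\sqrt{\kappa np}\ \big|\ x,x'\big)=O\big(\sqrt\kappa+1/\sqrt{np}\big)\le0.06.$$
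Hence, with probability at least $0.3$, the strings $x$ and $x'$ differ in fewer than $n/8$ rows.

For independent uniform strings, that event has probability at most $2^{H_2(1/8)n}q^{-7n/8}\le q^{-0.3n}$, where $H_2$ is the binary entropy. By data processing,
$$E|\sigma|\ \ge\ H(\sigma\mid\omega)\ \ge\ I(x;x')\ \ge\ 0.09\,n\log_2q-1.$$
The first instance gives $\Omega(n\log2s)$. When $g$ is not decreasing, the second gives $\Omega(n\log(2/\alpha))$. Together they give $\Omega(n\log(2s/\beta))$. □

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[2] A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[3] J. T. Campbell. The Poisson correlation function. *Proc. Edinburgh Math. Soc.*, 1934.

[4] E. Cohen and H. Kaplan. Leveraging discarded samples for tighter estimation of multiple-set aggregates. In *SIGMETRICS*, 2009.

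[5] R. Cohen, L. Katzir, and A. Yehezkel. A minimal variance estimator for the cardinality of big data set intersection. arXiv:1606.00996.

[6] A. Dasgupta, K. Lang, L. Rhodes, and J. Thaler. A framework for estimating stream expression cardinalities. arXiv:1510.01455.

[7] Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. In *ITCS*, 2012.

[8] O. Ertl. New cardinality estimation methods for HyperLogLog sketches. arXiv:1706.07290.

[9] P. Flajolet, É. Fusy, O. Gandouet, and F. Meunier. HyperLogLog: the analysis of a near-optimal cardinality estimation algorithm. In *AofA*, 2007.

[10] E. W. Frees. Estimating densities of functions of observations. *J. Amer. Statist. Assoc.*, 1994.

[11] M. B. Giles. Multilevel Monte Carlo methods. *Acta Numerica*, 2015.

[12] P. Indyk and D. Woodruff. Tight lower bounds for the distinct elements problem. In *FOCS*, 2003.

[13] A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *STOC*, 2021. Numbering as in arXiv:2010.08994.

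[14] J. Lemiesz. On the algebra of data sketches. *Proc. VLDB Endow.*, 2021.

[15] P. Li and A. C. König. b-Bit minwise hashing. In *WWW*, 2010.

[16] P. Li and A. C. König. Accurate estimators for improving minwise hashing and b-bit minwise hashing. arXiv:1108.0895.

[17] P. Li, A. Owen, and C.-H. Zhang. One permutation hashing. In *NIPS*, 2012.

[18] R. Pagh, M. Stöckel, and D. P. Woodruff. Is min-wise hashing optimal for summarizing set intersection? In *PODS*, 2014.

[19] Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. arXiv:1702.05574.

[20] Y. Zhou, Y. Zhou, M. Chen, and S. Chen. Persistent spread measurement for big network data based on register intersection. arXiv:1704.03911.
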